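# Exact rates and step size thresholds for state-action natural policy gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the natural policy gradient (NPG) methods defined by the Hessian metrics $\sum_{s,a}d\eta_{sa}^2/\eta_{sa}^\sigma$ on the state-action polytope of a discounted Markov decision process. For $\sigma\in[1,2)$ and a unique optimal policy, Müller and Montúfar bounded the convergence rates of the corresponding flows. We analyze the algorithm itself, that is, the discrete iteration in tabular softmax parameters. For every $\sigma\ge1$ and all constant step sizes below an explicit threshold, we prove that the policies converge and determine the exact asymptotics of the optimality gap, without assuming uniqueness. For Morimura's NPG ($\sigma=1$) the threshold scales with the square root of the smallest state frequency. We show that this exponent is optimal by constructing periodic orbits. In particular, unlike Kakade's NPG, Morimura's NPG can fail to converge at arbitrarily small step sizes.

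## 1 Introduction

Reward optimization in a Markov decision process (MDP) is non-convex in the policy $\pi$, but it is a linear program in the state-action frequencies $\eta^\pi$. Natural policy gradient methods update a policy parameter by

$$\theta_{k+1}=\theta_k+h_k\,G(\theta_k)^+\nabla R(\theta_k),\tag{1}$$

where $R$ is the reward and $G$ is the Gram matrix of a Riemannian metric. Kakade [4] uses a mixture of Fisher metrics on the policy, whereas Morimura et al. [5] use the Fisher metric on $\eta$. Müller and Montúfar [1] embedded the second choice, as $\sigma=1$, into the family of *$\sigma$-NPGs* given by

$$G_\sigma(\theta)_{ij}=\sum_{s,a}\frac{\partial_{\theta_i}\eta_\theta(s,a)\,\partial_{\theta_j}\eta_\theta(s,a)}{\eta_\theta(s,a)^\sigma}.$$

Their main result on this family [1, Theorem 26] concerns the continuous-time limit of (1) and assumes a unique maximizer. It bounds the optimality gap by $O(e^{-ct})$ for some $c>0$ if $\sigma=1$, and by $O(t^{-1/(\sigma-1)})$ if $\sigma\in(1,2)$. Their experiments suggest that these rates are tight and extend to $\sigma\ge2$.

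Such a result does not carry over directly to (1). The flow follows a central path of the linear program, but the iteration leaves this path at every step. We show that the accumulated deviation is harmless below a step size threshold, and that above it the deviation can prevent convergence altogether.

**Contributions.** Let $\gamma$ be the discount factor, $\underline\rho$ the smallest state frequency of any policy, $\Delta=V^*-Q^*$ the action gaps, $\Delta_{\min}$ the smallest positive gap, and $t_k=h_0+\dots+h_{k-1}$.

- For tabular softmax policies and every $\sigma\ge1$, the iteration (1) converges from every initialization to an optimal policy, which need not be unique. Any constant step size $h\le\bar h_\sigma$ may be used, with $\bar h_\sigma$ given in (5). In particular, $\bar h_1=\frac12(1-\gamma)\sqrt{\underline\rho}$, and $\bar h_\sigma=\frac12(1-\gamma)$ for $\sigma\ge2$ (Theorem 7).
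- The optimality gap is asymptotically equal to $ce^{-\Delta_{\min}t_k}$ with $c>0$ for $\sigma=1$, and to
$$\big((\sigma-1)t_k\big)^{-\frac1{\sigma-1}}\sum_{\Delta(s,a)>0}\Delta(s,a)^{\frac{\sigma-2}{\sigma-1}}$$
for all $\sigma>1$ (Theorem 7). The same holds for the flows, which contains [1, Theorem 26] and confirms both experimental observations (Corollary 8).
- For Morimura's NPG we give explicit two-sided bounds at every iteration. We also show that the iterates stay within $O(h)$ of the flow for all times (Theorem 10).
- The exponent $1/2$ in $\bar h_1$ is optimal. No condition $h\le c(1-\gamma)^n\underline\rho^{\,\beta}$ with $\beta<1/2$ rules out periodic orbits, even if $c$ depends on the numbers of states and actions (Theorem 11).

**Related work.** The strongest results on state-action NPGs that we know of are due to Müller, Çaycı and Montúfar [2]. They quantify the exponential rate of Morimura's flow, allow non-unique maximizers, and treat perturbed flows up to an approximation error. These results are in continuous time and, like [1], build on the theory of Hessian gradient flows [11]. For $\sigma=1$ and $\sigma=2$ the asymptotics of the underlying central paths are classical [12, 13], and we claim no novelty for these two flows. We are not aware of earlier exact rates or non-convergence results for (1) with $G=G_\sigma$.

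Kakade's NPG is well understood in discrete time. It converges for every constant step size [6], and it does so linearly [7, 8] with a known exponent [3, 9]. Li and Wei [10] prove policy convergence and two-sided rates for policy mirror descent with separable mirror maps. These analyses use that the update decouples over states once $Q^\pi$ is known, which is false for $G_\sigma$. Theorem 11 shows that their conclusions can fail as well.

Two other discretizations of the same flows act directly on $\eta$. Mirror descent [18] solves a convex program in every step. Affine scaling and its power variants [14–17] take additive steps inside the polytope. Both differ from (1), but we borrow from the second the argument that identifies the limit of the dual estimates. It goes back to the classical analysis of Dikin's method for nondegenerate linear programs; see [14].

**Notation.** Products, powers, exponentials, logarithms and inequalities of vectors are entrywise. A function of the state is also read as a function of the state-action pair. We write $a_k\sim b_k$ if $a_k/b_k\to1$. In Sections 3 and 4, $C$ denotes a constant that depends only on the MDP and $\sigma$ and may change from line to line.

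## 2 Markov decision processes

We fix finite sets $\mathcal S$ and $\mathcal A$, a transition kernel $\alpha$, an initial distribution $\mu$, a discount factor $\gamma\in(0,1)$ and a reward vector $r\in[0,1]^{\mathcal S\times\mathcal A}$. A policy $\pi$ has state-action frequencies

$$\eta^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^{\pi,\mu}(s_t=s,a_t=a)=\rho^\pi(s)\pi(a|s)$$

and reward $R(\pi)=\langle r,\eta^\pi\rangle$. The following assumption, also made in [1], is in force throughout.

**Assumption 1** (Positivity). We have $\underline\rho:=\min_{\pi,s}\rho^\pi(s)>0$.

For example, $\mu>0$ suffices, because $\underline\rho\ge(1-\gamma)\min_s\mu(s)$.

We collect some standard facts; see [1, Section 2] and [19]. Define $B\colon\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S\times\mathcal A}$ by

$$(Bv)(s,a)=v(s)-\gamma\sum_{s'}\alpha(s'|s,a)v(s').$$

The frequencies form the polytope $\mathcal N=\{\eta\ge0:B^\top\eta=(1-\gamma)\mu\}$. The map $\pi\mapsto\eta^\pi$ is a smooth bijection onto $\mathcal N$, and its inverse, given by conditioning, is smooth too.

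Write $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$. The matrix $\pi B$ is the identity minus $\gamma$ times a stochastic matrix, so

$$(\pi B)^{-1}\text{ has non-negative entries and row sums }(1-\gamma)^{-1}.\tag{2}$$

The value function of $f\in[0,1]^{\mathcal S\times\mathcal A}$ is $V^\pi_f=(\pi B)^{-1}\pi f$. It satisfies

$$\pi(f-BV_f^\pi)=0,\qquad \|BV^\pi_f\|_\infty\le\frac1{1-\gamma},\qquad\|f-BV^\pi_f\|_\infty\le\frac1{1-\gamma}.\tag{3}$$

We put $V^\pi=V_r^\pi$ and call $A^\pi=r-BV^\pi$ the advantage. With the optimal value function $V^*$, the gaps are $\Delta=BV^*-r\ge0$, and

$$R^*-R(\pi)=\langle\Delta,\eta^\pi\rangle.$$

A pair $(s,a)$ is called *optimal* if $\Delta(s,a)=0$. If $A^\pi\le0$, then $V^\pi$ solves the Bellman optimality equation, and hence $A^\pi=-\Delta$.

## 3 State-action natural policy gradient methods

We fix $\sigma\ge1$ and the tabular softmax parametrization $\pi_\theta(a|s)\propto e^{\theta_{sa}}$. In this section we compute the direction of (1) with $G=G_\sigma$ and estimate the effect of one step.

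### 3.1 The update direction

For every $\eta=\eta^\pi\in\mathcal N$, including boundary points, the matrix $M(\eta)=B^\top\operatorname{diag}(\eta^\sigma)B$ is positive definite. Indeed, if $Bv$ vanishes on the support of $\eta$, then $\pi Bv=0$ by Assumption 1, and so $v=0$. We can therefore define

$$v=\arg\min_{w}\big\langle\eta^\sigma,(r-Bw)^2\big\rangle,\qquad\delta=r-Bv,\qquad\xi=\eta^{\sigma-1}\delta,\qquad E=\langle\eta^\sigma,\delta^2\rangle.$$

Since $\mathcal N$ is compact, $M^{-1}$ is bounded, and $\delta$ and $E$ are Lipschitz functions of $\eta\in\mathcal N$. The normal equations read

$$B^\top(\eta\xi)=0.\tag{4}$$

For $\sigma=1$, a description of the natural gradient by a regression of the reward appears already in [5].

**Lemma 2** (Policy update). *One step of (1) with step size $h$ maps $\pi$ to the policy $\pi^+(a|s)\propto\pi(a|s)e^{h\xi(s,a)}$, where $\xi$ is evaluated at $\eta^\pi$.*

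*Proof.* The differential of $\theta\mapsto\eta_\theta$ is onto the tangent space $\ker B^\top$. By [1, Theorem 5], it sends $\dot\theta=G_\sigma^+\nabla R$ to the Riemannian gradient of $\langle r,\cdot\rangle$ on the interior of $\mathcal N$. This gradient is $\eta\xi$: it is tangent by (4), and $\langle\eta^{-\sigma}\eta\xi,w\rangle=\langle\delta,w\rangle=\langle r,w\rangle$ for $w\in\ker B^\top$. Hence the derivative of $\log\eta_\theta$ along $\dot\theta$ is $\xi$. Since $\log\eta_\theta(s,a)-\theta_{sa}$ does not depend on $a$, neither does $\xi(s,a)-\dot\theta_{sa}$. ∎

Our step size threshold is

$$\bar h_\sigma=\frac{1-\gamma}2\,\kappa^{\max\{1/\sigma-1/2,\;0\}},\qquad\text{where }\kappa=\underline\rho^{\,\sigma}|\mathcal A|^{1-\sigma}\le1.\tag{5}$$

**Lemma 3** (Estimates on the direction). *At every $\eta\in\mathcal N$ the following hold.*

1. *$\langle\eta,\xi^2\rangle\le E=\langle r,\eta\xi\rangle\le1/4$.*
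2. *There is a deterministic policy $d$ with $\|\delta-A^d\|_\infty\le\frac2{1-\gamma}\sqrt{E/\kappa}$.*
3. *$\|\xi\|_\infty\le1/\bar h_\sigma$.*
4. *$\|\delta+\Delta\|_\infty\le C\langle\eta^\sigma,\Delta\rangle$.*

*Proof.* 1. The first inequality follows from $\eta^{2\sigma-1}\le\eta^\sigma$, and the equality from (4). The constant $1/2$ lies in the range of $B$, so $E\le\langle\eta^\sigma,(r-1/2)^2\rangle\le1/4$.

2. Jensen's inequality gives $\sum_a\eta(s,a)^\sigma\ge\kappa$. Thus every state has an action $d(s)$ with $|\delta(s,d(s))|\le\sqrt{E/\kappa}$. We have $\delta-A^d=B(V^d-v)$ and $dA^d=0$, whence $V^d-v=(dB)^{-1}d\delta$. Now use (2) and $\|Bw\|_\infty\le2\|w\|_\infty$.

3. Each entry satisfies $\eta^\sigma\delta^2\le E\le1$. For $\sigma\ge2$ this gives $|\xi|\le\eta^{\sigma/2}|\delta|\le1$. For $\sigma<2$, parts 1 and 2 and (3) give $\|\delta\|_\infty\le2/((1-\gamma)\sqrt\kappa)$, and therefore

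$$|\xi|=(\eta^\sigma\delta^2)^{1-1/\sigma}\,|\delta|^{2/\sigma-1}\le\frac2{1-\gamma}\,\kappa^{1/2-1/\sigma}.$$

4. We have $\delta+\Delta=B(V^*-v)$. By (4), $M(\eta)(V^*-v)=B^\top(\eta^\sigma\Delta)$, and $M^{-1}$ is bounded. ∎

### 3.2 The effect of one step

**Definition 4** (Admissible step size). A step size $h>0$ is *admissible* at $\eta$ if $h\le(1-\gamma)/2$ and $h\|\xi\|_\infty\le1$.

By Lemma 3, every $h\le\bar h_\sigma$ is admissible everywhere. The largest admissible step size is thus at least $\bar h_\sigma$, and it can be computed without knowing $\underline\rho$.

The next lemma is the key to our analysis. On a logarithmic scale the discretization error depends only on the state, and it is controlled by the reward gained in the same step.

**Lemma 5** (One-step estimate). *Let $h$ be admissible at $\eta=\eta^\pi>0$, and let $\eta^+$ be the frequencies of $\pi^+$. Then $\eta^+=\eta\,e^{h\xi+\epsilon}$ for some $\epsilon\in\mathbb R^{\mathcal S}$, and*

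$$R(\pi^+)-R(\pi)\ge\frac{hE}2,\qquad\|\epsilon\|_\infty\le\frac{3h^2E}{(1-\gamma)\underline\rho},\qquad\|\eta^+-\eta\|_1\le Ch\sqrt E.$$

*Proof.* Put $\tilde\eta=\eta e^{h\xi}=\eta+h\eta\xi+\zeta$. Since $0\le e^x-1-x\le x^2$ on $[-1,1]$, Lemma 3 gives $\|\zeta\|_1\le h^2E$. The vectors $\tilde\eta$ and $\eta^+$ both have conditional $\pi^+$. Hence $\eta^+=\tilde\eta e^\epsilon$ with $\epsilon=\log(\rho^+/\tilde\rho)$, where $\rho^+$ and $\tilde\rho$ are the state marginals.

By (3), both vectors are orthogonal to $f-BV_f^{\pi^+}$ for any $f$ with values in $[0,1]$. Moreover, $\eta+h\eta\xi-\eta^+\in\ker B^\top$ by (4). It follows that

$$\langle f,\tilde\eta-\eta^+\rangle=\langle BV_f^{\pi^+},\tilde\eta-\eta^+\rangle=\langle BV_f^{\pi^+},\zeta\rangle.\tag{6}$$

For $f=r$ we obtain

$$R(\pi^+)-R(\pi)=hE+\langle A^{\pi^+},\zeta\rangle\ge hE-\frac{h^2E}{1-\gamma}\ge\frac{hE}2.$$

For the indicator of a state $s$, (6) gives $|\tilde\rho(s)-\rho^+(s)|\le h^2E/(1-\gamma)$. Both marginals are at least $\underline\rho/e$, which yields the bound on $\epsilon$. Finally,

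$$\|\eta^+-\eta\|_1\le h\|\eta\xi\|_1+\|\zeta\|_1+\|\tilde\rho-\rho^+\|_1,$$

and $\|\eta\xi\|_1\le\sqrt E$ by the Cauchy–Schwarz inequality. ∎

## 4 Convergence of natural policy gradient iterations

We now sum the one-step estimate along a trajectory.

**Setting 6.** Assume that $\Delta\ne0$, since otherwise every policy is optimal. Let $\sigma\ge1$, and let $\pi_k$ be the softmax policies generated by (1) with $G=G_\sigma$ from an arbitrary $\theta_0$. We write $\eta_k,R_k,\delta_k,\xi_k,E_k,\epsilon_k$ for the associated quantities. We assume that $h_k$ is admissible at $\eta_k$ and that $t_k=\sum_{j<k}h_j\to\infty$. This includes every constant step size $h\le\bar h_\sigma$.

In this setting Lemma 5 gives

$$\sum_{j\ge k}h_jE_j\le2(R^*-R_k)\le2,\qquad\sum_{j\ge0}\|\epsilon_j\|_\infty\le\mathcal E:=\frac{6\sup_jh_j}{(1-\gamma)\underline\rho}.\tag{7}$$

### 4.1 Exact rates for all $\sigma\ge1$

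**Theorem 7** (Global convergence and exact rates). *Consider Setting 6. The rewards $R_k$ are non-decreasing, and $\eta_k$ converges to a maximizer $\eta_\infty$ whose support is the set of all optimal pairs. In particular, the policies converge. Further, $\|\eta_k-\eta_\infty\|_1=\Theta(R^*-R_k)$, and the following hold.*

1. *If $\sigma=1$, then for every pair with $\Delta(s,a)>0$ there is $c_{sa}>0$ such that $\eta_k(s,a)\sim c_{sa}e^{-\Delta(s,a)t_k}$. Hence, for some $c>0$,*
$$R^*-R_k\sim c\,e^{-\Delta_{\min}t_k}.$$
2. *If $\sigma>1$, then $\eta_k(s,a)\sim((\sigma-1)\Delta(s,a)t_k)^{-1/(\sigma-1)}$ for every pair with $\Delta(s,a)>0$. Hence*
$$R^*-R_k\sim\big((\sigma-1)t_k\big)^{-\frac1{\sigma-1}}\sum_{\Delta(s,a)>0}\Delta(s,a)^{\frac{\sigma-2}{\sigma-1}}.$$

*Proof.* Monotonicity is part of Lemma 5. We will repeatedly use

$$\log\eta_{k+1}-\log\eta_k=h_k\eta_k^{\sigma-1}\delta_k+\epsilon_k.\tag{8}$$

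*Step 1: $E_k\to0$.* Since $E$ is Lipschitz, Lemma 5 gives $|E_{k+1}-E_k|\le Ch_k\sqrt{E_k}$. In particular $E_{k+1}+E_k\le C\sqrt{E_k}$, and so $|E_{k+1}^2-E_k^2|\le Ch_kE_k$. By (7), $E_k$ converges. The limit is zero because $\sum h_kE_k<\infty$ and $\sum h_k=\infty$.

*Step 2: $\delta_k\to-\Delta$.* By Lemma 3(2), the distance from $\delta_k$ to the finite set of advantages of deterministic policies tends to zero. Also $\delta_{k+1}-\delta_k\to0$, since $\delta$ is Lipschitz and $\eta_{k+1}-\eta_k\to0$. Hence $\delta_k\to A^d$ for a single deterministic policy $d$.

Suppose that $A^d(s,a)>0$ for some pair. Then $\delta_k(s,a)>0$ for large $k$, so by (7) and (8) the sequence $\eta_k(s,a)$ is bounded away from zero. This contradicts $\eta_k(s,a)^\sigma\delta_k(s,a)^2\le E_k\to0$. Thus $A^d\le0$, which means $A^d=-\Delta$.

*Step 3: convergence of the iterates.* By Step 2, for large $k$ we have $\delta_k^2\ge\Delta_{\min}\Delta/2$ in every entry. Together with Lemma 3(4), this gives

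$$\langle\eta_k^\sigma,\Delta\rangle\le CE_k,\qquad\|\delta_k+\Delta\|_\infty\le CE_k\qquad\text{for large }k.\tag{9}$$

The first inequality shows that $\eta_k\to0$ on non-optimal pairs. On an optimal pair, the second inequality and Lemma 5 bound the increment (8) in absolute value by $Ch_kE_k$. By (7), $\log\eta_k(s,a)$ has a finite limit there, and its distance from the limit is at most $C(R^*-R_k)$ for large $k$.

This proves convergence and identifies the support. On non-optimal pairs we have $\eta_k(s,a)\le(R^*-R_k)/\Delta_{\min}$, so $\|\eta_k-\eta_\infty\|_1=O(R^*-R_k)$. Conversely, $R^*-R_k=\langle r,\eta_\infty-\eta_k\rangle\le\|\eta_k-\eta_\infty\|_1$.

*Step 4: the rates.* For $\sigma=1$, the sequence $\log\eta_k+t_k\Delta$ has increments $h_k(\delta_k+\Delta)+\epsilon_k$. These are absolutely summable by (7) and (9), so the sequence has a finite limit.

For $\sigma>1$, put $q=\sigma-1$, fix a non-optimal pair and drop it from the notation. Let

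$$\chi_k=\sum_{j\ge k}\epsilon_j,\qquad\psi_k=(\eta_ke^{\chi_k})^{-q}.$$

By (8), $\psi_{k+1}=\psi_ke^{-qh_k\xi_k}$. Since $\chi_k\to0$ and $\xi_k=\eta_k^q\delta_k\to0$, we find

$$\psi_{k+1}-\psi_k=-(1+o(1))\,qh_k\eta_k^{-q}\xi_k=(1+o(1))\,q\Delta h_k.$$

Summation gives $\eta_k^{-q}\sim\psi_k\sim q\Delta t_k$.

In both cases the formula for the optimality gap follows from $R^*-R_k=\langle\Delta,\eta_k\rangle$. ∎

For any regular parametrization, the frequencies along the $\sigma$-NPG flow solve $\partial_t\eta=\eta\xi$ by [1, Proposition 16]. The preceding proof simplifies in this case.

**Corollary 8** (Exact rates for the flows). *Let $\sigma\ge1$ and $\Delta\neq0$. For every positive $\eta(0)\in\mathcal N$, the $\sigma$-NPG flow exists for all times and satisfies the conclusions of Theorem 7 with $t$ in place of $t_k$.*

*Proof.* Since $\partial_t\log\eta=\xi$ is bounded, the boundary is not reached in finite time. We have $\partial_tR=E$ and $\|\partial_t\eta\|_1\le\sqrt E$. Therefore $\int_t^\infty E\le R^*-R(t)$ and $|\partial_tE^2|\le CE$, which implies $E\to0$. Steps 2 and 3 now apply with $\epsilon=0$, with integrals in place of sums, and with continuity of $\delta$ in place of vanishing increments. For Step 4, use $\partial_t(\log\eta+t\Delta)=\delta+\Delta$ if $\sigma=1$, and $\partial_t\eta^{1-\sigma}=-(\sigma-1)\delta\to(\sigma-1)\Delta$ if $\sigma>1$. ∎

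**Remark 9.** For $\sigma>1$ the leading term does not depend on $\theta_0$ or $\mu$. For $\sigma>2$, the bound available in [1, Theorem 22] is $O(t^{\sigma-3})$, which gives no decay once $\sigma\ge3$.

### 4.2 Finite-time bounds for Morimura's natural policy gradient

For $\sigma=1$ the errors $\epsilon_k$ enter additively. Each iterate then lies exactly on a central path whose reference measure is perturbed by a bounded factor.

**Theorem 10** (Finite-time bounds). *Consider Setting 6 with $\sigma=1$. Let $\eta^*$ be any maximizer, let $\eta(t)$ be the flow started at $\eta_0$, and put*

$$\Gamma=\frac{\|\log\eta_0\|_\infty+\log(1/\underline\rho)+3\mathcal E}{1-\gamma}.$$

*Then for all $k\ge1$:*

1. *$R^*-R_k\le\big(D_{KL}(\eta^*,\eta_0)+2\mathcal E\big)/t_k$.*
2. *$e^{-\Gamma}\eta_0e^{-t_k\Delta}\le\eta_k\le e^{\Gamma}\eta_0e^{-t_k\Delta}$. In particular, $R^*-R_k\le e^{\Gamma-\Delta_{\min}t_k}(R^*-R_0)$.*
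3. *$\|\eta_k-\eta(t_k)\|_1\le\mathcal E$.*

*Proof.* Since $\delta_j+\Delta$ lies in the range of $B$, summing (8) yields

$$\log(\eta_k/\eta_0)=-t_k\Delta+Bw+\bar\epsilon\qquad\text{with }w\in\mathbb R^{\mathcal S}\text{ and }\|\bar\epsilon\|_\infty\le\mathcal E.\tag{10}$$

For part 1, pair (10) with $\eta_k-\eta^*\in\ker B^\top$. This gives

$$D_{KL}(\eta_k,\eta_0)+D_{KL}(\eta^*,\eta_k)-D_{KL}(\eta^*,\eta_0)\le-t_k(R^*-R_k)+2\mathcal E.$$

For part 2, let $d$ be a deterministic optimal policy. From (10) and $\eta_k\le1$ we get $dBw\le\|\log\eta_0\|_\infty+\mathcal E$. Next, choose in each state an action $d'(s)$ at which $\pi_k\ge\pi_0$. There $\eta_k/\eta_0\ge\underline\rho$, so $d'Bw\ge\log\underline\rho-\mathcal E$. By (2),

$$-\frac{\log(1/\underline\rho)+\mathcal E}{1-\gamma}\le w\le\frac{\|\log\eta_0\|_\infty+\mathcal E}{1-\gamma},$$

and hence $\|Bw+\bar\epsilon\|_\infty\le\Gamma$.

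For part 3, note that $\eta(t_k)$ satisfies (10) with another $w$ and with $\bar\epsilon=0$. Applying Pinsker's inequality in both directions gives

$$\|\eta_k-\eta(t_k)\|_1^2\le\big\langle\log\eta_k-\log\eta(t_k),\,\eta_k-\eta(t_k)\big\rangle=\langle\bar\epsilon,\eta_k-\eta(t_k)\rangle\le\mathcal E\|\eta_k-\eta(t_k)\|_1.\qquad∎$$

## 5 Optimality of the step size exponent for Morimura's NPG

Kakade's NPG needs no step size restriction, so one might suspect that the factor $\sqrt{\underline\rho}$ in $\bar h_1$ is an artifact of our proof. It is not.

**Theorem 11** (Periodic orbits at small step sizes). *Fix an integer $m\ge1$. For every sufficiently large $\Lambda$ there are an MDP with $3m+5$ states, two actions, rewards in $\{0,1\}$ and $\mu>0$, and a constant step size $h$, such that Morimura's NPG with softmax policies has a non-constant periodic orbit of suboptimal policies. As $\Lambda\to\infty$,*

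$$1-\gamma=\Lambda^{-1+o(1)},\qquad\underline\rho=\Lambda^{-2m-1+o(1)},\qquad h=\Lambda^{-m+1/2+o(1)}.$$

*Consequently, for any $\beta<1/2$, any $n\ge0$ and any positive function $c$, the condition $h\le c(|\mathcal S|,|\mathcal A|)(1-\gamma)^n\underline\rho^{\,\beta}$ does not imply $R_k\to R^*$.*

The MDP has two rewarded states, each of which slowly learns its better action. When one of them passes through indifference, a chain of $m$ increasingly rare states amplifies its motion. The last state of the chain throws the other rewarded state back to its worse action in a single step. The two states then exchange roles.

**The construction.** Set

$$\tau=\frac1{\log\Lambda},\qquad L=2\tau\Lambda,\qquad\omega=\frac{\tau^2}{\Lambda^2},\qquad\frac\gamma{1-\gamma}=2\Lambda,\qquad h=L^{1/2-m},$$

as well as $K=\lceil L^{1/4}/h\rceil$ and $X=hK\sim L^{1/4}$. A parameter $\lambda\in[0,\tau]$ will be chosen later.

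Landau symbols in this section refer to $\Lambda\to\infty$ with $m$ fixed. They are uniform in $\lambda$, the policy and the time index. A quantity is *negligible* if it is $O(\Lambda^{-n})$ for every $n$; an example is $e^{-X/2}$.

The actions are $+$ and $-$. There are $m+2$ *decision states* $x,z,y_1,\dots,y_m$, with weights $\nu_x=\nu_z=1$ and $\nu_{y_i}=\omega^i$. There are $2m+3$ *absorbing states*: the states $(i,\pm)$ of weight $\omega^i$ for $0\le i\le m$, and a state $\star$ of weight $1$.

The initial distribution is $\nu_i/Z$ on decision states and $(1-\gamma)\nu_j/Z$ on absorbing states, where $Z=2+o(1)$ normalizes. The reward is $1$ for action $+$ in $x$ and in $z$, and $0$ otherwise. Action $a$ in decision state $i$ leads to the absorbing state $j$ with probability $b(j|i,a)/(2\Lambda)$. The table lists the non-zero values of $b$ for $j\neq\star$, and all remaining probability goes to $\star$.

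| State | Action $+$ | Action $-$ |
|---|---|---|
| $x$ | $\tau$ to $(0,+)$ | $\tau$ to $(0,-)$, $\lambda$ to $(m,+)$ |
| $z$ | $\tau$ to $(0,-)$ | $\tau$ to $(0,+)$, $\lambda$ to $(m,-)$ |
| $y_i$ | $\tau$ to $(i,+)$, $\Lambda$ to $(i-1,-)$ | $\tau$ to $(i,-)$, $\Lambda$ to $(i-1,+)$ |

We use the name of a decision state also for its logit $\theta_{i+}-\theta_{i-}$, and write $\vartheta=(x,z,y_1,\dots,y_m)$ and $y_0=x$. With $p(y)=1/(1+e^{-y})$, action $\pm$ in state $i$ has probability $p(\pm\vartheta_i)$.

Up to the common factor $(1-\gamma)/Z$, a decision state has frequency $\nu_i$, and an absorbing state has frequency $\varrho_j=\nu_j+\sum_{i,a}\nu_i\pi(a|i)b(j|i,a)$. Hence $\underline\rho=(1-\gamma)\omega^m/Z$, and $\gamma$, $\underline\rho$ and $h$ have the orders stated in the theorem. Moreover, $\varrho_\star\ge1$ and

$$\begin{gathered}\varrho_{i,\pm}=(1+o(1))\,\omega^i\quad(i<m),\\ \varrho_{m,+}=(1+o(1))\,\omega^m+\lambda p(-x),\qquad\varrho_{m,-}=(1+o(1))\,\omega^m+\lambda p(-z).\end{gathered}\tag{11}$$

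The logits of absorbing states affect neither the reward nor the state frequencies. They are orthogonal to $\vartheta$ in the Fisher metric, so they remain constant.

Put $w_i=\nu_ip'(\vartheta_i)$, $W=\operatorname{diag}(w)$ and $b_{ij}=b(j|i,+)-b(j|i,-)$, so that $\partial_i\varrho_j=w_ib_{ij}$. Up to the same common factor, the Fisher matrix in $\vartheta$ is

$$G=W+\sum_j\varrho_j^{-1}\nabla\varrho_j\nabla\varrho_j^\top,$$

and the gradient of the reward is $W\hat r$ with $\hat r=e_x+e_z$. The iteration is therefore $\vartheta\mapsto\vartheta+hu(\vartheta)$ with $u=G^{-1}W\hat r$. Equivalently,

$$u_i=\hat r_i-\sum_jb_{ij}g_j,\qquad g_j=\frac1{\varrho_j}\sum_ib_{ij}w_iu_i.\tag{12}$$

By Lemmas 2 and 3, $\|u\|_\infty\le2/\bar h_1$, which is polynomially bounded in $\Lambda$.

The MDP is unchanged if we simultaneously exchange $x$ with $z$, the two actions in each of $y_1,\dots,y_m$, and each $(i,+)$ with $(i,-)$. Thus the iteration commutes with the involution

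$$S(x,z,y_1,\dots,y_m)=(z,x,-y_1,\dots,-y_m).$$

From now on $u_0,\dots,u_m$ denote the components of $u$ at $y_0,\dots,y_m$.

**Lemma 12** (Amplification). *If $|z|\ge X/2$, then*

1. *$u_0=1+o(1)$;*
2. *$u_i=(1+o(1))\,Lp'(y_{i-1})u_{i-1}+o(1)$ for $1\le i\le m$, and in particular $u_i=O(L^i)$;*
3. *$u_z=1+o(1)-\lambda\tau\,\omega^m\varrho_{m,-}^{-1}\,p'(y_m)u_m$.*

*Proof.* The weight $w_z\le e^{-X/2}$ is negligible, and so is $w_zu_z$.

For part 1, write $u_0=w_x(G^{-1})_{xx}+\tilde u_x$ with $\tilde u=w_zG^{-1}e_z$. The vector $\tilde u$ solves (12) with $e_z$ in place of $\hat r$. Since $G\succeq W$, the corresponding $\tilde g$ satisfies

$$\sum_j\varrho_j\tilde g_j^2\le\tilde u^\top G\tilde u=w_z^2(G^{-1})_{zz}\le w_z.$$

As $\varrho_j\ge\omega^m$, both $\tilde g$ and $\tilde u_x=-\sum_jb_{xj}\tilde g_j$ are negligible. Further, $1/G_{xx}\le(G^{-1})_{xx}\le1/w_x$. Using $b_{x\star}=\lambda$ and $\lambda w_x\le\lambda p(-x)\le\varrho_{m,+}$, we get

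$$\frac{G_{xx}}{w_x}=1+w_x\sum_j\frac{b_{xj}^2}{\varrho_j}\le1+2\tau^2+\lambda+\lambda^2=1+o(1).$$

For part 2, let $f_i=g_{i,+}-g_{i,-}$. By (11) and (12), up to negligible terms,

$$f_i=(2+o(1))\big(\tau p'(y_i)u_i-\Lambda\omega\,p'(y_{i+1})u_{i+1}\big)\qquad(0\le i<m),$$

$$g_{m,+}=\frac{\tau\omega^mp'(y_m)u_m-\lambda w_xu_0}{\varrho_{m,+}},\qquad g_{m,-}=-\frac{\tau\omega^mp'(y_m)u_m}{\varrho_{m,-}}.$$

For $i\ge1$, both actions in $y_i$ reach $\star$ with the same probability, so (12) reads $u_i=\Lambda f_{i-1}-\tau f_i$. Since $\Lambda^2\omega=\tau^2$,

$$\Lambda f_{i-1}=(1+o(1))\,Lp'(y_{i-1})u_{i-1}+o(|u_i|)+o(1).$$

The claim for $i$ therefore follows once $\tau f_i=o(|u_i|)+o(1)$. We verify this by downward induction. For $i=m$ it holds because $f_m=O(|u_m|+1)$. For $i<m$, the claim for $i+1$ gives $|u_{i+1}|\le L|u_i|+1$. Hence $\tau f_i=O((\tau^2+L^2\omega)|u_i|)+o(1)$, and $L^2\omega=4\tau^4\to0$.

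For part 3, (12) gives $u_z=1+\tau f_0+\lambda g_{m,-}-\lambda g_\star$, and both $f_0$ and $g_\star$ are $O(1)$. ∎

To have Lemma 12 available at every step, we introduce an *auxiliary iteration* on $0\le k\le N:=2K$. It is given by $\vartheta(k+1)=\vartheta(k)+hu(k)$, where $u(k)$ is $u$ evaluated at $\vartheta(k)$ with $z(k)$ replaced by

$$\max\{z(k),X/2\}\quad\text{if }k\le K,\qquad\min\{z(k),-X/2\}\quad\text{if }k>K.\tag{13}$$

Its trajectory depends continuously on $\vartheta(0)$ and $\lambda$. By Lemma 12(1),

$$x(k)=x(0)+(1+o(1))\,hk.\tag{14}$$

**Lemma 13** (The chain switches in one step). *Consider an auxiliary trajectory with $x(0)\in[-1.1X,-0.9X]$ and $y_i(N)=-y_i(0)$ for $1\le i\le m$. For large $\Lambda$ the following hold.*

1. *If $|x(k)|\ge1$, then $y_m(k)$ is non-zero and has the sign of $x(k)$.*
2. *At most one index $k$ satisfies $|y_m(k)|\le X/2$. At such an index, $hu_m(k)\ge c_mL^{1/2}$, where $c_m>0$ depends only on $m$.*

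*Proof.* Let $J_i=\{k:|y_i(k)|\le X/2\}$. We prove by induction on $0\le i\le m$ the following statement:

> $(\mathrm P_i)$ We have $y_i(0)<-X/2$ and $y_i(N)>X/2$. The set $J_i$ is a possibly empty interval of integers, and $u_i(k)\ge c_iL^i$ on $J_i$ for a constant $c_i>0$.

Statement $(\mathrm P_0)$ follows from Lemma 12(1) and (14). Assume $(\mathrm P_i)$ for some $i<m$. The increments of $y_i$ are $O(hL^i)=o(1)$, and $|(\log p')'|\le1$. Therefore

$$D_k:=p(y_i(k+1))-p(y_i(k))=(1+o(1))\,h\,p'(y_i(k))\,u_i(k).$$

On the interval $J_i$ the $D_k$ are positive, and their sum telescopes to at most $1$. Outside $J_i$ they are negligible, and $N$ is polynomially bounded. Thus $\sum_{k<N}|D_k|\le1+o(1)$.

By Lemma 12(2), the increments of $y_{i+1}$ equal $(1+o(1))LD_k+o(h)$. We sum them and use $Nh=2X=o(L)$ and $p(y_i(0))=o(1)$. This gives

$$y_{i+1}(k)=y_{i+1}(0)+Lp(y_i(k))+o(L).$$

Taking $k=N$ and using $y_{i+1}(N)=-y_{i+1}(0)$ yields $y_{i+1}(0)=-L/2+o(L)$. Hence

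$$y_{i+1}(k)=L\big(p(y_i(k))-\tfrac12+o(1)\big).$$

In particular,

$$|y_i(k)|\ge1\quad\Longrightarrow\quad|y_{i+1}(k)|>X/2\ \text{ and }\ y_{i+1}(k)\,y_i(k)>0.\tag{15}$$

This gives the inequalities at $k=0$ and $k=N$ in $(\mathrm P_{i+1})$. It also shows that $J_{i+1}\subseteq I:=\{k:|y_i(k)|<1\}$.

The set $I$ is an interval, because $y_i$ increases on $J_i\supseteq I$. On $I$, Lemma 12(2) gives $u_{i+1}(k)\ge c_{i+1}L^{i+1}$ with $c_{i+1}=c_ip'(1)/2$. So $y_{i+1}$ increases on $I$, and $J_{i+1}$ is an interval. This proves $(\mathrm P_{i+1})$.

Part 1 follows by iterating (15). For part 2, the increments of $y_m$ on $J_m$ are at least $c_mhL^m=c_mL^{1/2}>X$. Thus the interval $J_m$ cannot contain two consecutive indices. ∎

We close the orbit with a triangular form of the Poincaré–Miranda theorem. The classical theorem [20] states that a continuous map $F\colon[-1,1]^n\to\mathbb R^n$ has a zero if $a_jF_j(a)\ge0$ for all $j$ and all $a$ with $|a_j|=1$.

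**Lemma 14** (Triangular sign conditions). *Let $F\colon[-1,1]^n\to\mathbb R^n$ be continuous. Suppose that, for every $j$, we have $a_jF_j(a)>0$ whenever $|a_j|=1$ and $F_1(a)=\dots=F_{j-1}(a)=0$. Then $F$ has a zero.*

*Proof.* The function $\sum_{i<j}|F_i|$ is positive on the compact set $\{|a_j|=1,\ a_jF_j(a)\le0\}$. For large $C$, the map with components $F_j+Ca_j\sum_{i<j}|F_i|$ therefore satisfies the classical sign conditions. By induction on $j$, each of its zeros is a zero of $F$. ∎

*Proof of Theorem 11.* No coordinate of an auxiliary trajectory moves by more than $2Nh/\bar h_1$ in total. Put $T=2Nh/\bar h_1+2X$. After rescaling the intervals, we apply Lemma 14 to the following variables and functions, in this order.

| | Variable | Function |
|---|---|---|
| (a) | $y_i(0)\in[-T,T]$, for $1\le i\le m$ | $y_i(0)+y_i(N)$ |
| (b) | $z(0)\in[-T,T]$ | $z(0)-x(N)$ |
| (c) | $x(0)\in[-1.1X,-0.9X]$ | $y_m(K)$ |
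| (d) | $\lambda\in[0,\tau]$ | $x(0)-z(N)$ |

Each function must be negative at the left endpoint and positive at the right endpoint, provided that the earlier functions vanish. For (a) and (b) this follows from the choice of $T$. For (c), equation (14) gives $x(K)\le-1$ at the left endpoint and $x(K)\ge1$ at the right endpoint, and Lemma 13(1) applies.

For (d), assume that the functions in (a)–(c) vanish. Then $y_m(K)=0$, so $|x(K)|<1$ by Lemma 13(1). With (14) we obtain

$$x(0)=-(1+o(1))X,\qquad z(0)=x(N)=(1+o(1))X.\tag{16}$$

By Lemma 13(2), $p'(y_m(k))$ is negligible for $k\ne K$. Lemma 12(3) then shows that

$$u_z(k)=1+o(1)\qquad\text{for }k\ne K.\tag{17}$$

At $k=K$ we have $p'(y_m)=1/4$, and $\varrho_{m,-}=(1+o(1))\omega^m$ by (11) and (13). Summing the increments of $z$ gives

$$x(0)-z(N)=-(4+o(1))X+\big(\tfrac14+o(1)\big)\,\lambda\tau\,hu_m(K).$$

This is negative for $\lambda=0$. It is positive for $\lambda=\tau$, because $hu_m(K)\ge c_mL^{1/2}$ and $\tau^2L^{1/2}/X\to\infty$.

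Lemma 14 now provides $\lambda$ and $\vartheta(0)$ for which all functions vanish. In particular, $\vartheta(N)=S\vartheta(0)$. By (16) and (17),

$$z(k)\ge z(0)>X/2\quad(k\le K),\qquad z(k)\le z(N)=x(0)<-X/2\quad(k>K).$$

So the replacement (13) is never active, and the trajectory is a trajectory of Morimura's NPG. As the iteration commutes with $S$, we conclude that $\vartheta(2N)=S^2\vartheta(0)=\vartheta(0)$.

The orbit is non-constant by (16). Its finitely many policies play the non-optimal action $-$ in $x$ with positive probability, so the optimality gap stays bounded away from zero.

For the last assertion, choose $m$ with $m-\frac12>n+\beta(2m+1)$, which is possible since $\beta<1/2$. Then $h/((1-\gamma)^n\underline\rho^{\,\beta})\to0$ as $\Lambda\to\infty$, while $|\mathcal S|$ and $|\mathcal A|$ stay fixed. ∎

## 6 Discussion

With admissible step sizes, the $\sigma$-NPG iteration has the same asymptotic rate as its flow for every $\sigma\ge1$, whether or not the optimal policy is unique. For Morimura's NPG some restriction on constant step sizes is necessary. Among bounds that are polynomial in $1-\gamma$, the exponent $1/2$ of the smallest state frequency cannot be lowered. In practice this dependence need not be known, since clipping the step size as in Definition 4 is enough.

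Several questions remain open. We have not shown that the exponent $1-\sigma/2$ of $\underline\rho$ in (5) is optimal for $\sigma\in(1,2)$, nor that the factor $1-\gamma$ is. Our periodic orbits require $\gamma\to1$ and a specific initialization, and we make no claim about their stability. Finally, the discrete-time results assume exact gradients and tabular softmax policies.
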